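\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bth}{\boldsymbol\theta}

\title{Maximin allocation in multi-arm cluster randomized trials with
arbitrary comparisons, costs and recruitment constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wani and Singh (2026) found maximin designs for testing homogeneity in a
multi-arm cluster randomized trial with a continuous or binary response. In
their setting all pairs of arms are compared, costs play no part in the
criterion, and recruitment in an arm is unrestricted. We solve the problem for
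every connected graph of comparisons, arm-specific costs, restricted cluster
sizes, and any variance function and range of means. The arms split into
blocks, and each block is designed as a two-arm trial. The blocks depend only
on the graph and on the price of information in each arm, so they are the same
for every response model. The four maximin designs of Wani and Singh are special
cases. We also give an explicit optimal design when each arm must receive a
minimum number of clusters. Optimal integer designs can be computed in
polynomial time for complete and bipartite graphs, while the problem is NP-hard
for general graphs. The WASH Benefits and SCORE trials serve as illustrations.
\end{abstract}

\section{Introduction}
A cluster randomized trial (CRT) assigns whole villages, schools or clinics to
treatments. When there are several arms, the planner must divide a budget among
arms that may differ in cost, cluster size and intracluster correlation (ICC).
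Often only some comparisons matter, such as each intervention against the
control and a combined intervention against its components. There are also
practical limits: a village has only so many children, and an arm with one
cluster cannot be analysed reliably.

Two-arm CRTs are well understood. The cost-optimal cluster size is classical
(Raudenbush, 1997). Unequal costs, variances and ICCs are treated by Wu, Wong
and Crespi (2017), van Breukelen and Candel (2018) and Copas and Hooper (2021),
and the first of these papers also allows a range of success rates. With more
arms, the design that maximizes power at given means generally uses only two of
them (Baldi Antognini et al., 2021). This motivates maximin designs, which
maximize the smallest power over a set of alternatives. For individually
randomized experiments, Singh, Singh and Davidov (2025) describe the comparisons
by a graph and obtain maximin designs from a game against nature. Singh and
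Davidov (2026) consider binary outcomes. We take the graph formulation and the
game-theoretic viewpoint from this line of work.

The closest work is that of Wani and Singh (2026). They maximize the smallest
noncentrality parameter (NCP) of the quasi-score test of Liu and Liang (1997)
over all mean vectors with range at least $\delta$. Their Theorems 3.3 and 4.3
treat fixed cluster sizes, for continuous and binary responses respectively.
Their Theorems 3.5 and 4.5 also optimize the sizes. Each solution either
equalizes the information in all arms or singles out one arm. They leave open
pairwise comparisons, bounds on cluster sizes and minimum numbers of clusters.
These limits matter: their joint design for the SCORE trial gives one arm
$0.1\%$ of the clusters, each of size $4318$.

Our main result, Theorem~\ref{main}, gives the maximin design for every
connected comparison graph and a general response model, with arm-specific costs
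and admissible cluster sizes. It shows that the multi-arm problem is solved once
the two-arm problem is. Theorem~\ref{joint} does the same for fixed totals of
clusters and individuals, with bounds on the sizes. These two theorems contain
the four designs above, and show that they are unique and remain optimal when
sizes may vary within an arm. Theorems~\ref{convex} and~\ref{exact} add minimum
numbers of clusters and integrality.

The combinatorial tools are not new. Our blocks form the bottleneck
decomposition of a weighted graph, used by Wu and Zhang (2007) for exchange
markets and related to the lexicographically optimal base of Fujishige (1980).
Such decompositions are known to optimize many convex objectives at once; see
Chan and Xue (2024). The proof of Theorem~\ref{convex} adapts the threshold
method of Hochbaum and Queyranne (2003) and the monotonicity argument of Topkis
(1978). The proof of Theorem~\ref{exact} uses an encoding of Hochbaum and Naor
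(1994). Our contribution is the reduction of the design problem to these
structures and the designs that result. To our knowledge, no earlier formula
covers all graphs, costs and response models.

Section 2 sets out the model and criterion, and Section 3 states the general
results. Section 4 makes them explicit for continuous and binary responses.
Section 5 contains two applications and Section 6 a discussion. Proofs are in
the Appendix.

\section{Model formulation and design criterion}
\subsection{Model}
The arms are $\cS=\{0,\ldots,K\}$, $K\ge1$. A response in arm $\ell$ has mean
$\theta_\ell$ in an interval $\Theta$ and variance $\gamma(\theta_\ell)>0$. A
cluster of size $n$ has correlation matrix $R_\ell(n)$ and contributes
$r_\ell(n)=\mathbf 1^{\rm T}R_\ell(n)^{-1}\mathbf 1$. For exchangeable
correlation with ICC $\rho_\ell\in(0,1)$,
\[
1/r_\ell(n)=\rho_\ell+(1-\rho_\ell)/n ,
\]
and we then allow real $n>0$. A known arm-specific dispersion factor can be
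absorbed into $r_\ell$. The \emph{information} $w_\ell$ of an arm is the sum of
the contributions of its clusters. Thus $m_\ell$ clusters of size $n_\ell$ give
$w_\ell=m_\ell r_\ell(n_\ell)$.

The generalized least squares mean of arm $\ell$ has variance
$\gamma(\theta_\ell)/w_\ell$. The NCP for testing $\theta_0=\cdots=\theta_K$ from
these means is
\begin{equation}\label{ncp}
\phi(\bw,\bth)=\inf_{\mu\in\Theta}\sum_{\ell\in\cS}w_\ell D(\theta_\ell,\mu),
\end{equation}
where $D(\theta,\mu)=(\theta-\mu)^2/\gamma(\theta)$. We call this the
\emph{scalar model}. For $\gamma=\sigma^2$ and $\gamma(\theta)=\theta(1-\theta)$,
\eqref{ncp} is the quasi-score NCP of Wani and Singh (2026). The usual
chi-square approximation to the power increases with $\phi$.

Unless the scalar model is specified, our results hold for \eqref{ncp} with any
set $\Theta$ and any $D:\Theta^2\to[0,\infty)$ such that $D(\theta,\theta)=0$.
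For example, several continuous endpoints with covariance
$R_\ell(n)\otimes\Sigma$ give
$D(\theta,\mu)=(\theta-\mu)^{\rm T}\Sigma^{-1}(\theta-\mu)$.

\subsection{Design criteria}
The comparisons of interest are the edges $ij\in E$ of a connected simple graph
$G$ on $\cS$. For $I\subseteq\cS$, let $N(I)$ be the set of arms adjacent to at
least one member of $I$; it may meet $I$. Let $\cA\subseteq\Theta^2$ be a
nonempty symmetric set of pairs regarded as materially different. It may be
defined by a difference, a ratio or an odds ratio. Put
\[
\Delta=\{\bth\in\Theta^{K+1}:(\theta_i,\theta_j)\in\cA\text{ for some }ij\in E\},
\qquad \Phi(\bw)=\inf_{\bth\in\Delta}\phi(\bw,\bth).
\]
Wani and Singh (2026) take $G$ complete and $\cA=\{(a,b):|a-b|\ge\delta\}$.

A \emph{design} gives each arm $\ell$ nonnegative numbers of clusters of finitely
many sizes from an admissible set $\mathcal N_\ell$. These numbers are real,
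except in Theorem~\ref{exact}. A cluster of size $n$ costs
$c_{1\ell}+c_{2\ell}n$.

\begin{definition}
A maximin (MM) design for the budget $B>0$ maximizes $\Phi$ among designs of
cost at most $B$. A vector $\bth\in\Delta$ attaining $\Phi$ at this design is a
least favorable configuration (LFC).
\end{definition}

The criterion for two arms with informations $x,y\ge0$ is
\begin{equation}\label{g}
g(x,y)=\inf\{xD(a,\mu)+yD(b,\mu):(a,b)\in\cA,\ \mu\in\Theta\}.
\end{equation}
We assume $g(1,1)>0$, since otherwise $\Phi$ vanishes identically.
Lemma~\ref{two} in the Appendix shows that
\begin{equation}\label{edge}
\Phi(\bw)=\min_{ij\in E}g(w_i,w_j).
\end{equation}
Hence an MM design also maximizes the smallest power of the separate pairwise
tests, when each is run at a common level such as $\alpha/|E|$.

The \emph{two-arm problem} with cost ratio $\kappa>0$ is
\begin{equation}\label{twoarm}
\text{minimize }\kappa x+y\quad\text{subject to }g(x,y)\ge1 .
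\end{equation}
For each $\kappa>1$ fix any solution and denote it by
$(\omega(\kappa),\omega(1/\kappa))$. Put $\omega(1)=1/g(1,1)$. This defines a
positive function $\omega$ on $(0,\infty)$, which Section 4 computes for the
usual responses.

\section{Designs for general responses}
\subsection{Maximin designs}
The \emph{price} of information in arm $\ell$ is
\[
p_\ell=\min_{n\in\mathcal N_\ell}\frac{c_{1\ell}+c_{2\ell}n}{r_\ell(n)} .
\]
We assume that it is positive and attained, at $n_\ell^*$ say, and write
$p(I)=\sum_{i\in I}p_i$. For exchangeable correlation, positive costs and an
interval $\mathcal N_\ell$, the size $n_\ell^*$ is the point of $\mathcal N_\ell$
nearest to $\sqrt{c_{1\ell}(1-\rho_\ell)/(c_{2\ell}\rho_\ell)}$.

The following procedure assigns a ratio $\kappa_\ell$ to each arm. Start with
$\cS_1=\cS$. At step $k$, write $N_k(I)=N(I)\cap\cS_k$ and compute
\begin{equation}\label{peel}
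\lambda_k=\max_{\emptyset\ne I\subseteq\cS_k}\frac{p(I)}{p(N_k(I))}.
\end{equation}
If $\lambda_k=1$, put $\kappa_\ell=1$ on $\cS_k$ and stop. Otherwise let $I_k$ be
the largest maximizer and $J_k=N_k(I_k)$. Put $\kappa_\ell=\lambda_k$ on $I_k$
and $\kappa_\ell=1/\lambda_k$ on $J_k$. Continue with
$\cS_{k+1}=\cS_k\setminus(I_k\cup J_k)$ unless this set is empty.
Lemma~\ref{flow} shows that every step is well defined. The procedure uses only
$G$ and the prices, and it can be run in polynomial time (Wu and Zhang, 2007;
Yan and Zhu, 2019).

\begin{theorem}\label{main}
Let $\Gamma=\sum_{\ell}p_\ell\,\omega(\kappa_\ell)$.
\begin{enumerate}
\item[(a)] An MM design is given by
\begin{equation}\label{design}
n_\ell=n_\ell^*,\qquad
m_\ell=\frac B\Gamma\,\frac{\omega(\kappa_\ell)}{r_\ell(n_\ell^*)},
\qquad \ell\in\cS .
\end{equation}
It has $\Phi=B/\Gamma$. Thus the least budget that guarantees an NCP of $\phi^*$
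is $\phi^*\Gamma$.
\item[(b)] There are numbers $f_{ij}=f_{ji}\ge0$, equal to zero unless $ij\in E$
and $\kappa_i\kappa_j=1$, such that
\begin{equation}\label{marg}
\sum_j f_{ij}=p_i/\sqrt{\kappa_i},\qquad i\in\cS .
\end{equation}
For any such numbers,
$q_{ij}=f_{ij}\{\sqrt{\kappa_i}\,\omega(\kappa_i)
+\sqrt{\kappa_j}\,\omega(\kappa_j)\}/\Gamma$
is a probability distribution on $E$. It is least favorable: every design of
cost at most $B$ satisfies $\sum_{ij\in E}q_{ij}\,g(w_i,w_j)\le B/\Gamma$.
\item[(c)] In the scalar model all MM designs have the same $\bw$. If also each
$n_\ell^*$ is unique, \eqref{design} is the only MM design.
\end{enumerate}
\end{theorem}

So the block $(I_k,J_k)$ is designed as a two-arm trial with prices $p(I_k)$ and
$p(J_k)$. To obtain an LFC, take an edge with $\kappa_i\kappa_j=1$ and a
minimizer $(a,b,\mu)$ in \eqref{g} at $(w_i,w_j)$, when one exists. Then set
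$\theta_i=a$, $\theta_j=b$, and all other means equal to $\mu$.

\begin{corollary}\label{cor}
If $p(I)\le p(N(I))$ for all $I\subseteq\cS$, then all $\kappa_\ell=1$, and equal
information in all arms is optimal for every response model. If $G$ is complete,
this condition fails only when some arm $s$ has
$\lambda=p_s/p(\cS\setminus\{s\})>1$. In that case $\kappa_s=\lambda$ and
$\kappa_\ell=1/\lambda$ for $\ell\ne s$.
\end{corollary}

The second statement holds because, in a complete graph, $N(I)=\cS$ whenever
$|I|\ge2$. With fixed sizes and unit cost per cluster we have $p_\ell=1/r_\ell$.
The two possibilities are then Cases 1 and 2 of Theorems 3.3 and 4.3 of Wani and
Singh (2026). Other graphs can have several blocks, as Section 5.1 shows.

\subsection{Joint designs with bounded cluster sizes}
We now fix the number $m$ of clusters and their average size $\eta$ in place of
the budget. Consider the scalar model with exchangeable correlation. Let
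$\mathcal N_\ell=[\underline n_\ell,\bar n_\ell]\cap(0,\infty)$ be nonempty,
where $\underline n_\ell=0$ and $\bar n_\ell=\infty$ are allowed. For $\tau>0$,
let $\mathcal D(\tau)$ be the design \eqref{design} for $c_{1\ell}=\tau^2$ and
$c_{2\ell}=1$, scaled to have $m$ clusters. Let $\eta(\tau)$ be its average
cluster size.

\begin{theorem}\label{joint}
The function $\eta(\tau)$ is continuous and nondecreasing. It takes every value
$\eta$ with $\max_\ell\underline n_\ell<\eta<\min_\ell\bar n_\ell$. Whenever
$\eta(\tau)=\eta$, the design $\mathcal D(\tau)$ is the unique maximizer of
$\Phi$ among designs with $m$ clusters and $m\eta$ individuals.
\end{theorem}

A single bisection therefore gives the joint design. Without bounds,
$n_\ell^*=\tau\sqrt{(1-\rho_\ell)/\rho_\ell}$ and
$\sqrt{p_\ell}=\tau\sqrt{\rho_\ell}+\sqrt{1-\rho_\ell}$. For a complete graph we
recover the designs in Theorems 3.5 and 4.5 of Wani and Singh (2026). The
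eigenvector in their Case 1 is proportional to $(\sqrt{p_\ell})_{\ell\in\cS}$.

\subsection{Designs under recruitment constraints}
A minimum number of clusters makes the cost of information nonlinear. Let
$C_\ell(w)$ be the least cost of obtaining information at least $w$ in arm
$\ell$. We assume only that $C_\ell:[0,\infty)\to[0,\infty)$ is convex,
nondecreasing and unbounded.

For fixed sizes and $m_\ell\ge\underline m_\ell$, we have
$C_\ell(w)=p_\ell\max(w,\underline m_\ell r_\ell)$. The assumption also holds for
exchangeable correlation with positive costs, $m_\ell\ge\underline m_\ell>0$ and
$0<\underline n_\ell\le n_\ell\le\bar n_\ell$. Indeed, with
$T_\ell=m_\ell n_\ell$, the cost and constraints are linear in
$(m_\ell,T_\ell)$, while the information
$\{\rho_\ell/m_\ell+(1-\rho_\ell)/T_\ell\}^{-1}$ is concave.

Fix a target $\phi^*>0$. For $t\in\mathbb R$ put
\[
\xi(t)=\min\{x\ge\max(0,-t):g(x,x+t)\ge\phi^*\}.
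\]
Let $d_\ell(t)$ be minus the right derivative of $C_\ell(\xi(t))$. For $u>0$ and
$I\subseteq\cS$ define
\[
h_u(I)=\sum_{i\in I}d_i(u)-\sum_{j\in N(I)}d_j(-u).
\]
This is the marginal saving from weakening the arms in $I$, less the marginal
cost of strengthening their neighbours.

\begin{theorem}\label{convex}
Each $h_u$ has a smallest maximizer $I(u)$. The sets $I(u)$ contain no edge,
decrease with $u$, and are empty for large $u$. The cost
$\sum_\ell C_\ell(w_\ell)$ is minimized subject to $\Phi(\bw)\ge\phi^*$ by
$w_\ell=\xi(t_\ell^*)$, where
\[
t_\ell^*=\int_0^\infty\big[\mathbf 1\{\ell\in I(u)\}
-\mathbf 1\{\ell\in N(I(u))\}\big]\,du .
\]
\end{theorem}

For a complete graph each $I(u)$ has at most one element. So even under these
constraints at most one arm has information below
$w^\circ=\xi(0)=\phi^*/g(1,1)$.

We turn to integer designs. Give each arm a finite list of permitted
\emph{plans}, each with its own information and cost, and let $L$ be the total
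number of plans. The lists can express any restriction on the numbers and sizes
of clusters in an arm, and any cost function for the arm. An \emph{exact design}
selects one plan per arm. We count an evaluation of $g$ as one operation.

\begin{theorem}\label{exact}
Consider the problem of finding a cheapest exact design with $\Phi\ge\phi^*$, or
showing that none exists.
\begin{enumerate}
\item[(a)] If $G$ is complete, $O(L^2)$ operations suffice. For each arm $s$ and
each of its plans, give every other arm $\ell$ its cheapest plan with
$w_\ell\ge w^\circ$ and $g(w_s,w_\ell)\ge\phi^*$, if there is one. The cheapest
design so completed is optimal. If none is completed, the target is unattainable.
\item[(b)] If $G$ is bipartite, one minimum cut in a network with at most $L+2$
nodes suffices. For any $G$, one such cut for each maximal independent set
suffices.
\item[(c)] When $G$ is part of the input the problem is NP-hard, even for a
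continuous response, identical arms and two plans per arm.
\end{enumerate}
\end{theorem}

By \eqref{edge}, $\Phi$ takes at most $L^2$ values on exact designs. A binary
search over them gives the exact MM design for a given budget.

\section{Designs for continuous and binary responses}
It remains to find $\omega$. Parts (a) and (b) below are the two-arm solutions
in Wani and Singh (2026), the first being Neyman's allocation. Part (c) covers
binary responses with prevalence at most $\bar\theta\le1/2$, and counts with a
bounded mean.

\begin{theorem}\label{omega}
Consider the scalar model with $\cA=\{(a,b)\in\Theta^2:|a-b|\ge\delta\}$,
$\delta>0$.
\begin{enumerate}
\item[(a)] If $\Theta=\mathbb R$ and $\gamma=\sigma^2$, then
$\omega(\kappa)=\sigma^2\delta^{-2}(1+\kappa^{-1/2})$.
\item[(b)] If $\Theta=(0,1)$, $\gamma(\theta)=\theta(1-\theta)$ and $\delta<1$,
then
\[
\omega(\kappa)=\frac{1+z}{4\delta^2z}-\frac1{1+z},
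\]
where $z$ is the unique positive root of
$z^2\{(1+z)^2-4\delta^2\}=\kappa\{(1+z)^2-4\delta^2z^2\}$.
\item[(c)] Let $\Theta=(0,\bar\theta]$ with $\bar\theta>\delta$, and let $\gamma$
be nondecreasing. Put $v_+=\gamma(\bar\theta)/\delta^2$,
$v_-=\gamma(\bar\theta-\delta)/\delta^2$ and $\nu=v_+/v_-$. Then
$1/g(x,y)=v_+/\min(x,y)+v_-/\max(x,y)$ for $x,y>0$, and
\[
\omega(\kappa)=\begin{cases}
v_-+\sqrt{v_+v_-/\kappa},&\kappa\le1/\nu,\\
v_++v_-,&1/\nu\le\kappa\le\nu,\\
v_++\sqrt{v_+v_-/\kappa},&\kappa\ge\nu .
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cont}
For a continuous response and any connected $G$, the MM design has
$m_\ell\propto(1+\kappa_\ell^{-1/2})/r_\ell(n_\ell^*)$, and
\[
\Gamma=\frac{\sigma^2}{\delta^2}\Big\{2\sum_{\ell:\,\kappa_\ell=1}p_\ell
+\sum_k\big(\sqrt{p(I_k)}+\sqrt{p(J_k)}\big)^2\Big\}.
\]
\end{corollary}

For identical arms compared only with a control, this is the familiar rule
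$m_0=\sqrt K\,m_1$. Part (c) shows a different behaviour for rare outcomes:
equal information stays optimal until $\lambda_1$ exceeds $\nu$, whereas for a
continuous response it fails as soon as $\lambda_1>1$.

\section{Numerical studies}
Both examples use the planning values reported by Wani and Singh (2026).

\subsection{WASH Benefits Bangladesh trial}
The arms are control (0), water (1), sanitation (2), handwashing (3), these
three combined (4), nutrition (5), and all four combined (6). The response is
continuous and the sizes are fixed, with
$\boldsymbol r=(5.063,6.387,4.096,4.478,5.825,4.580,6.024)$. We count clusters,
so $p_\ell=1/r_\ell$. Suppose that each intervention is compared with the
control, and that arm 6 is also compared with arms 4 and 5.

Procedure \eqref{peel} gives two blocks. The first is $I_1=\{1,2,3\}$,
$J_1=\{0\}$, with $\lambda_1=3.16$. The second is $I_2=\{4,5\}$, $J_2=\{6\}$,
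with $\lambda_2=2.35$. By Corollary~\ref{cont} the cluster proportions are
\[
(0.212,\ 0.095,\ 0.147,\ 0.135,\ 0.110,\ 0.139,\ 0.162).
\]
This design guarantees an NCP of $\phi^*$ with $2.589\,\phi^*\sigma^2/\delta^2$
clusters. For the same comparisons, the factor is $2.755$ for the design that is
optimal for all pairs, and $3.075$ for the allocation used in the trial. The
savings are $6.0\%$ and $15.8\%$.

\subsection{SCORE C\^ote d'Ivoire trial}
Here the response is binary, $G$ is complete, $\delta=0.091$, $\eta=88.25$ and
$\boldsymbol\rho=(0.259,0.132,0.0001,0.201)$. Cap all cluster sizes at $150$.
Theorem~\ref{joint} gives $\tau=43.98$, proportions $(0.430,0.223,0.011,0.336)$
and sizes $(74.4,112.8,150,87.7)$. This design keeps $99\%$ of the minimum NCP of
the unrestricted design, whose third size is $4318$.

The third arm still receives too few clusters. Suppose instead that the sizes
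are fixed at $(92,90,89,82)$, that $64$ clusters are available, and that each
arm needs at least six. Suppose also that no prevalence exceeds $0.15$.
Theorems~\ref{exact}(a) and~\ref{omega}(c) give the exact MM allocation
$(25,13,6,20)$, with $\Phi=4.18$. The equal allocation used in the trial has
$\Phi=2.90$.

\section{Summary and Discussion}
With linear costs, the maximin problem separates into three choices. Costs and
correlations determine the cluster sizes and prices. The prices and the graph
determine the blocks. The response model enters only through the two-arm
function $\omega$. Recruitment constraints can couple these choices, but
Theorems~\ref{convex} and~\ref{exact} still give optimal designs.

The results are exact statements about the NCP. Their interpretation as power
rests on the same large-sample approximation as in earlier work, and the
correlations are treated as known. The block structure uses one symmetric set
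$\cA$ for all comparisons and one information number per arm. It does not cover
margins that differ between comparisons, or several endpoints with different
ICCs in the same arm.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baldi Antognini, A., Frieri, R., Novelli, M. and Zagoraiou, M. (2021).
Optimal designs for testing the efficacy of heterogeneous experimental groups.
\emph{Electron. J. Statist.} 15, 3217--3248.
\item Chan, T.-H. H. and Xue, Q. (2024). Symmetric splendor: unraveling
universally closest refinements and Fisher market equilibrium through
density-friendly decomposition. arXiv:2406.17964.
\item Copas, A. J. and Hooper, R. (2021). Optimal design of cluster randomized
trials allowing unequal allocation of clusters and unequal cluster size between
arms. \emph{Stat. Med.} 40, 5474--5486.
\item Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with
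respect to a weight vector. \emph{Math. Oper. Res.} 5, 186--196.
\item Hochbaum, D. S. and Naor, J. (1994). Simple and fast algorithms for linear
and integer programs with two variables per inequality. \emph{SIAM J. Comput.}
23, 1179--1192.
\item Hochbaum, D. S. and Queyranne, M. (2003). Minimizing a convex cost closure
set. \emph{SIAM J. Discrete Math.} 16, 192--207.
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, 85--103. Plenum.
\item Liu, G. and Liang, K.-Y. (1997). Sample size calculations for studies with
correlated observations. \emph{Biometrics} 53, 937--947.
\item Picard, J.-C. (1976). Maximal closure of a graph and applications to
combinatorial problems. \emph{Management Sci.} 22, 1268--1272.
\item Raudenbush, S. W. (1997). Statistical analysis and optimal design for
cluster randomized trials. \emph{Psychol. Methods} 2, 173--185.
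\item Singh, A., Singh, S. P. and Davidov, O. (2025). Optimal designs for
testing pairwise differences: a graph-based game theoretic approach.
\emph{Scand. J. Statist.} 52, 533--571.
\item Singh, S. P. and Davidov, O. (2026). Max--min experimental designs for
comparing pairs of treatments with binary outcomes. \emph{J. Statist. Plann.
Inference} 243, 106389.
\item Topkis, D. M. (1978). Minimizing a submodular function on a lattice.
\emph{Oper. Res.} 26, 305--321.
\item van Breukelen, G. J. P. and Candel, M. J. J. M. (2018). Efficient design
of cluster randomized trials with treatment-dependent costs and
treatment-dependent unknown variances. \emph{Stat. Med.} 37, 3027--3046.
\item Wani, M. A. and Singh, S. P. (2026). Power-optimal allocation in multi-arm
cluster randomized trials. arXiv:2611.00842.
\item Wu, F. and Zhang, L. (2007). Proportional response dynamics leads to
market equilibrium. \emph{Proc. 39th ACM STOC}, 354--363.
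\item Wu, S., Wong, W. K. and Crespi, C. M. (2017). Maximin optimal designs for
cluster randomized trials. \emph{Biometrics} 73, 916--926.
\item Yan, X. and Zhu, W. (2019). A polynomial time algorithm for fair resource
allocation in resource exchange. arXiv:1905.01670.
\end{list}

\section*{Appendix}
\section*{Proof of Theorem~\ref{main}}
We need one lemma about two arms and one about the graph.

\begin{lemma}\label{two}
\begin{enumerate}
\item[(a)] On $[0,\infty)^2$ the function $g$ is symmetric, nondecreasing,
concave, positively homogeneous and continuous. It vanishes on the axes, and
\begin{equation}\label{sandwich}
\min(x,y)\,g(1,1)\le g(x,y)\le\tfrac12(x+y)\,g(1,1).
\end{equation}
Moreover, \eqref{edge} holds.
\item[(b)] For every $\kappa>0$ the point $(\omega(\kappa),\omega(1/\kappa))$
solves \eqref{twoarm}, and $g=1$ there. The function $\omega$ is nonincreasing.
\item[(c)] In the scalar model, let $P$ be the closure of
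$\{(\gamma(a),\gamma(b))/(a-b)^2:(a,b)\in\cA\}$. Then $P$ is compact and
\begin{equation}\label{P}
1/g(x,y)=\max_{(v_1,v_2)\in P}(v_1/x+v_2/y),\qquad x,y>0 .
\end{equation}
Also, \eqref{twoarm} has a unique solution and $\omega$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $g$ is an infimum of linear functions with nonnegative
coefficients. So it is nonnegative, nondecreasing, concave, homogeneous and
upper semicontinuous. It is symmetric because $\cA$ is. Taking $\mu=a$ gives
$g(x,0)=0$. Continuity follows from concavity in the interior, and from upper
semicontinuity and nonnegativity on the axes. Monotonicity gives the left
inequality in \eqref{sandwich}. Symmetry and concavity give the right one.

If $(\theta_i,\theta_j)\in\cA$, dropping the other terms of \eqref{ncp} gives
$\phi(\bw,\bth)\ge g(w_i,w_j)$. Conversely, take $ij\in E$, $(a,b)\in\cA$ and
$\mu\in\Theta$. The vector with $\theta_i=a$, $\theta_j=b$ and all other entries
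$\mu$ lies in $\Delta$, and has $\phi\le w_iD(a,\mu)+w_jD(b,\mu)$. This proves
\eqref{edge}.

(b) The feasible set of \eqref{twoarm} is nonempty and closed, and the objective
has bounded sublevel sets. So a solution exists, and $g=1$ there by homogeneity.
The stated point is a solution for $\kappa>1$ by definition, for $\kappa<1$ by
symmetry, and for $\kappa=1$ by \eqref{sandwich}. If $(x,y)$ and $(x',y')$ are
solutions for $\kappa<\kappa'$, then
\begin{equation}\label{exchange}
\kappa x+y\le\kappa x'+y',\qquad \kappa'x'+y'\le\kappa'x+y .
\end{equation}
Adding gives $x'\le x$, and the first inequality then gives $y'\ge y$.

(c) For fixed $a,b$, the minimum over $\mu$ in \eqref{g} is attained between $a$
and $b$. It equals $(a-b)^2/\{\gamma(a)/x+\gamma(b)/y\}$. Since $g(1,1)>0$, we
have $a\ne b$ on $\cA$ and $v_1+v_2\le1/g(1,1)$ on $P$. This gives compactness
and \eqref{P}.

Two distinct solutions of \eqref{twoarm} have equal cost, so they differ in both
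coordinates. By strict convexity of $1/x$, their midpoint satisfies
$v_1/x+v_2/y<1$ for all $(v_1,v_2)\in P$. Thus $g>1$ at the midpoint, which is
itself a solution. This contradicts (b). Finally, let $\kappa^{(k)}\to\kappa$.
The corresponding solutions are bounded because $\omega$ is monotone, and each
limit point solves \eqref{twoarm} for $\kappa$. Uniqueness gives continuity.
\end{proof}

\begin{lemma}\label{flow}
Procedure \eqref{peel} is well defined. Its output is continuous in the prices
and satisfies $\kappa_i\kappa_j\le1$ for all $ij\in E$. Numbers $f_{ij}$ as in
Theorem~\ref{main}(b) exist.
\end{lemma}

\begin{proof}
Minimize $\sum_\ell p_\ell e^{-x_\ell}$ subject to $x_i+x_j\le0$ for $ij\in E$.
A feasible point at least as good as the origin has
$x_\ell\ge-\log\{p(\cS)/\min_ip_i\}$ for all $\ell$. Since every arm has a
neighbour, also $x_\ell\le\log\{p(\cS)/\min_ip_i\}$. Hence a minimizer exists. It
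is unique by strict convexity. Being unique and locally bounded, it is
continuous in the prices.

The constraints are linear, so there are Lagrange multipliers $f_{ij}=f_{ji}\ge0$,
taken as zero off $E$, with
\[
p_ie^{-x_i}=\sum_jf_{ij},\qquad f_{ij}(x_i+x_j)=0 .
\]
For the rest of this proof put $\kappa_i=e^{2x_i}$. These numbers have all the
stated properties. It remains to show that the procedure returns them.

Call $i$ and $j$ \emph{partners} if $f_{ij}>0$. Every arm has a partner.
Partners are adjacent and satisfy $\kappa_i\kappa_j=1$, so that
$\sqrt{\kappa_i}=\kappa_i\sqrt{\kappa_j}$. Suppose inductively that $\cS_k$
contains all partners of its members, as $\cS_1$ does. Then the denominators in
\eqref{peel} are positive. Also $\lambda=\max_{i\in\cS_k}\kappa_i$ is at least
$1$, and $\min_{i\in\cS_k}\kappa_i=1/\lambda$. For nonempty $I\subseteq\cS_k$,
\eqref{marg} gives
\[
p(I)=\sum_{i\in I}\sum_{j\in N_k(I)}f_{ij}\,\kappa_i\sqrt{\kappa_j}
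\le\lambda\sum_{j\in N_k(I)}\sum_{i\in\cS}f_{ij}\sqrt{\kappa_j}
=\lambda\,p(N_k(I)).
\]
Equality requires $I\subseteq I^*=\{i\in\cS_k:\kappa_i=\lambda\}$. Every
$j\in N_k(I^*)$ has $\kappa_j\le1/\lambda$ by the edge constraint, and hence
$\kappa_j=1/\lambda$. All its partners therefore lie in $I^*$, so equality holds
for $I=I^*$. Thus $\lambda_k=\lambda$, and $I^*$ is the largest maximizer.

If $\lambda=1$, then $\kappa_i=1$ on $\cS_k$, as the procedure prescribes.
Otherwise $I_k=I^*$ and $J_k$ are disjoint and receive the correct values. Their
union contains all partners of its members, and hence so does $\cS_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part I bounds the criterion for every design. Part II shows that \eqref{design}
attains the bound.

\medskip\noindent\textbf{Part I.}
By \eqref{marg}, every vector $\bw$ satisfies
\begin{equation}\label{split}
\sum_{ij\in E}f_{ij}\big(\sqrt{\kappa_i}\,w_i+\sqrt{\kappa_j}\,w_j\big)
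=\sum_\ell p_\ell w_\ell .
\end{equation}
Taking $w_\ell=\omega(\kappa_\ell)$ shows that the $q_{ij}$ sum to one. If
$f_{ij}>0$, then $\kappa_j=1/\kappa_i$, so $\sqrt{\kappa_i}\,x+\sqrt{\kappa_j}\,y$
is a positive multiple of $\kappa_ix+y$. Lemma~\ref{two}(b) and homogeneity give
\begin{equation}\label{pair}
\{\sqrt{\kappa_i}\,\omega(\kappa_i)+\sqrt{\kappa_j}\,\omega(\kappa_j)\}\,
g(w_i,w_j)\le\sqrt{\kappa_i}\,w_i+\sqrt{\kappa_j}\,w_j .
\end{equation}
Each cluster in arm $\ell$ costs at least $p_\ell$ times its contribution to
$w_\ell$. By \eqref{edge}, \eqref{pair} and \eqref{split}, a design of cost at
most $B$ therefore satisfies
\begin{equation}\label{chain}
\Phi(\bw)\le\sum_{ij\in E}q_{ij}\,g(w_i,w_j)
\le\frac1\Gamma\sum_\ell p_\ell w_\ell\le\frac B\Gamma .
\end{equation}
Together with Lemma~\ref{flow}, this proves (b).

\medskip\noindent\textbf{Part II.}
The design \eqref{design} costs $B$ and has $w_\ell=(B/\Gamma)\omega(\kappa_\ell)$.
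On every edge $\kappa_j\le1/\kappa_i$. Since $\omega$ is nonincreasing,
\[
g(\omega(\kappa_i),\omega(\kappa_j))\ge g(\omega(\kappa_i),\omega(1/\kappa_i))=1 .
\]
So $\Phi\ge B/\Gamma$, which proves (a).

Any MM design gives equality throughout \eqref{chain}. On each edge with
$f_{ij}>0$ we then have $g(w_i,w_j)=B/\Gamma$ and equality in \eqref{pair}.
Hence $(\Gamma/B)(w_i,w_j)$ solves \eqref{twoarm} for $\kappa_i$. Every arm lies
on such an edge, so in the scalar model Lemma~\ref{two}(c) determines $\bw$.
Equality in the last step of \eqref{chain} forces every cluster size used to
attain the price of its arm. This proves (c).
\end{proof}

\section*{Proof of Theorem~\ref{joint}}
\begin{proof}
Up to a constant, $(\tau^2+n)/r_\ell(n)$ equals
$\rho_\ell n+\tau^2(1-\rho_\ell)/n$, which is strictly convex. So $n_\ell^*$ is
unique, and is the point of $\mathcal N_\ell$ nearest to
$\tau\sqrt{(1-\rho_\ell)/\rho_\ell}$. The sizes and prices are therefore
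continuous in $\tau$. By Lemmas~\ref{two}(c) and~\ref{flow}, so is $\eta(\tau)$.

Now $\eta(\tau)$ is a weighted average of the $n_\ell^*$. These tend to
$\underline n_\ell$ as $\tau\to0$ and to $\bar n_\ell$ as $\tau\to\infty$. The
intermediate value theorem gives the stated range.

Scale $\mathcal D(\tau)$ to have $\Phi=1$, and let it then have $M$ clusters and
$T$ individuals. By Theorem~\ref{main} it minimizes $\tau^2M+T$ among designs
with $\Phi\ge1$, a class that does not depend on $\tau$. The argument in
\eqref{exchange} shows that $M$ is nonincreasing and $T$ is nondecreasing in
$\tau$. Hence $\eta(\tau)=T/M$ is nondecreasing.

Finally, suppose $\eta(\tau)=\eta$. Every design with $m$ clusters and $m\eta$
individuals costs $B=m(\tau^2+\eta)$. One of them is $\mathcal D(\tau)$, and by
Theorem~\ref{main} it is the unique MM design for this budget.
\end{proof}

\section*{Proof of Theorem~\ref{convex}}
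\begin{proof}
Part I makes the constraints linear. Part II solves the resulting problem one
level at a time.

\medskip\noindent\textbf{Part I.}
By Lemma~\ref{two}(a), the set $\{g\ge\phi^*\}$ is closed, convex, symmetric and
upward closed, and it contains $(w^\circ,w^\circ)$. So $\xi$ is finite, convex
and nonincreasing, and $\xi(-t)=\xi(t)+t$. Hence $F_\ell=C_\ell\circ\xi$ is
finite, convex, nonincreasing and nonnegative, and $F_\ell(t)\to\infty$ as
$t\to-\infty$. It follows that $d_\ell$ is nonnegative and nonincreasing. It
tends to $0$ at $+\infty$ and is bounded away from $0$ near $-\infty$.

Call $\boldsymbol t\in\mathbb R^{K+1}$ \emph{feasible} if $t_i+t_j\le0$ on every
edge. In that case $\xi(t_j)\ge\xi(-t_i)=\xi(t_i)+t_i$ on every edge, so
$w_\ell=\xi(t_\ell)$ has $\Phi(\bw)\ge\phi^*$. Conversely, let
$\Phi(\bw)\ge\phi^*$ and put $t_i=\min_{j:\,ij\in E}(w_j-w_i)$. Then
$\boldsymbol t$ is feasible. Also $g(w_i,w_i+t_i)\ge\phi^*$, so
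$\xi(t_i)\le w_i$. It therefore suffices to minimize $\sum_\ell F_\ell(t_\ell)$
over feasible $\boldsymbol t$.

\medskip\noindent\textbf{Part II.}
We have $N(I\cup I')=N(I)\cup N(I')$ and $N(I\cap I')\subseteq N(I)\cap N(I')$.
Therefore
\[
h_u(I\cup I')+h_u(I\cap I')\ge h_u(I)+h_u(I').
\]
For $u\le u'$, the set function $h_u-h_{u'}$ is nondecreasing under inclusion,
because each $d_\ell$ is nonincreasing. If $I$ maximizes $h_u$ and $I'$
maximizes $h_{u'}$, then
\[
h_{u'}(I')-h_{u'}(I\cap I')\le h_u(I')-h_u(I\cap I')
\le h_u(I\cup I')-h_u(I)\le0 .
\]
So $I\cap I'$ maximizes $h_{u'}$. With $u=u'$ this shows that a smallest
maximizer exists. With $u<u'$ it shows that $I(u')\subseteq I(u)$.

Next let $I=I(u)$ and $I'=I\setminus N(I)$. Then
$N(I')\subseteq N(I)\setminus I$, so
\[
h_u(I')-h_u(I)\ge\sum_{i\in I\cap N(I)}\{d_i(-u)-d_i(u)\}\ge0 .
\]
Minimality gives $I'=I$, so $I(u)$ contains no edge. For large $u$, the limits
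of $d_\ell$ give $h_u(I)<0$ for every nonempty $I$, and so $I(u)=\emptyset$.

As the sets $I(u)$ are nested, their union contains no edge. Hence for each arm
at most one of the two indicators defining $t_\ell^*$ is ever nonzero. For all
but finitely many $u>0$ we thus have
\begin{equation}\label{levels}
\{i:t_i^*>u\}=I(u),\qquad\{j:t_j^*<-u\}=N(I(u)).
\end{equation}
In particular $t_i^*>0$ and $ij\in E$ imply $t_j^*\le-t_i^*$, so
$\boldsymbol t^*$ is feasible.

For any feasible $\boldsymbol t$, every neighbour $j$ of $\{i:t_i>u\}$ has
$t_j<-u$. Therefore
\begin{align*}
\sum_\ell\{F_\ell(0)-F_\ell(t_\ell)\}
&=\int_0^\infty\Big\{\sum_{i:\,t_i>u}d_i(u)-\sum_{j:\,t_j<-u}d_j(-u)\Big\}\,du\\
&\le\int_0^\infty h_u(\{i:t_i>u\})\,du\ \le\ \int_0^\infty h_u(I(u))\,du .
\end{align*}
By \eqref{levels}, equality holds for $\boldsymbol t^*$. Hence $\boldsymbol t^*$
is optimal.
\end{proof}

\section*{Proof of Theorem~\ref{exact}}
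\begin{proof}
By \eqref{sandwich}, an edge meets the target if both ends have information at
least $w^\circ$, and misses it if both have less. So in a design with
$\Phi\ge\phi^*$, the arms below $w^\circ$ lie in some maximal independent set
$I$. Fix $I$ and delete the plans below $w^\circ$ from all arms outside $I$,
discarding $I$ if a list becomes empty. Only the edges between $I$ and its
complement now impose constraints. The optimum is the best of the solutions
obtained for the different sets $I$.

(a) In a complete graph $I=\{s\}$. Once the plan of arm $s$ is fixed, the other
arms can be optimized separately. This is the stated rule, and it examines at
most $L^2$ pairs of plans.

(b) If $G$ is bipartite, take $I$ to be one side and delete nothing. Otherwise
take each $I$ as above. Number the $L_\ell$ plans of arm $\ell$ by nonincreasing
information if $\ell\in I$, and by nondecreasing information otherwise. Let
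$w_{\ell k}$ be the information of plan $k$. Put $y_{\ell k}=1$ if the selected
plan has index at least $k$, and $y_{\ell k}=0$ otherwise. Selections correspond
to binary sequences
\[
1=y_{\ell1}\ge y_{\ell2}\ge\cdots\ge y_{\ell,L_\ell+1}=0,
\]
and the cost is an affine function of these variables.

Consider an edge with $i\in I$ and $j\notin I$. It meets the target exactly when
\[
y_{ik}\le y_{j,h+1}\quad\text{for all $k,h$ with }g(w_{ik},w_{jh})<\phi^* .
\]
Indeed, a violation implies $w_i\le w_{ik}$ and $w_j\le w_{jh}$, so the target is
missed. Conversely, if the target is missed, the selected indices give a
violation.

Minimizing a linear function of binary variables under constraints $y\le y'$ is
a minimum cut problem with one node per variable, a source and a sink (Picard,
1976). Each constraint is an arc of infinite capacity, and the constants $1$ and
$0$ are identified with the source and the sink. The problem is infeasible
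exactly when every cut has infinite capacity.

(c) Take a continuous response with $\sigma=\delta=1$, so that
$g(x,y)=xy/(x+y)$. Let each arm receive one or two clusters, each of cost $1$ and
information $1$, and put $\phi^*=2/3$. Since $g(1,1)=1/2$ and $g(1,2)=2/3$, the
target is met exactly when the arms with two clusters form a vertex cover of
$G$. The cost is $K+1$ plus the size of that cover. Minimum vertex cover is
NP-hard (Karp, 1972). It remains so for connected graphs, because components can
be treated separately.
\end{proof}

\section*{Proof of Theorem~\ref{omega}}
\begin{proof}
A feasible point $(x,y)$ solves \eqref{twoarm} if some $(v_1,v_2)$ in the convex
hull of $P$, with positive entries, satisfies
\begin{equation}\label{neyman}
v_1/x+v_2/y=1,\qquad (y/x)^2=\kappa v_2/v_1 .
\end{equation}
To see this, note that every feasible $(x',y')$ has $v_1/x'+v_2/y'\le1$ by
\eqref{P}. The Cauchy--Schwarz inequality then gives
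$\kappa x'+y'\ge(\sqrt{\kappa v_1}+\sqrt{v_2})^2$. Equations \eqref{neyman} say
that $x=v_1+\sqrt{v_1v_2/\kappa}$ and $y=v_2+\sqrt{\kappa v_1v_2}$, and this
point attains the bound.

(a) Take $v_1=v_2=\sigma^2/\delta^2$. This point of $P$ dominates all others, so
the solution of \eqref{neyman} is feasible.

(b) The left side of the equation minus the right side is negative at $z=0$ and
positive for large $z$. Let $z$ be any positive root. Put
$a=\frac12+\delta/(1+z)$ and $b=\frac12-\delta z/(1+z)$. The equation reads
$z^2a(1-a)=\kappa b(1-b)$, so $a(1-a)$ and $b(1-b)$ have the same sign. They
cannot both be nonpositive, because $|a-\frac12|+|b-\frac12|=\delta<1$. Hence
$(a,b)\in\cA$.

For any $(a',b')\in\cA$, the Cauchy--Schwarz inequality gives
$(a'-\frac12)^2+(b'-\frac12)^2/z\ge(a'-b')^2/(1+z)$. Since
$\gamma(\theta)=\frac14-(\theta-\frac12)^2$, it follows that
\[
\frac{\gamma(a')+\gamma(b')/z}{(a'-b')^2}
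\le\frac{1+z}{4\delta^2z}-\frac1{1+z}=:x ,
\]
with equality at $(a,b)$. So $(x,zx)$ is feasible, and it satisfies
\eqref{neyman} with $(v_1,v_2)=(\gamma(a),\gamma(b))/\delta^2$. The root is
unique because the solution of \eqref{twoarm} is.

(c) If $(a,b)\in\cA$, then $\max(a,b)\le\bar\theta$ and
$\min(a,b)\le\bar\theta-\delta$. So every point of $P$ is dominated by
$(v_+,v_-)$ or $(v_-,v_+)$, and both of these lie in $P$. The formula for $g$
now follows from \eqref{P}.

For $\kappa\ge\nu$, take $(v_1,v_2)=(v_+,v_-)$. The solution of \eqref{neyman}
has $y\ge x$ and is therefore feasible. The case $\kappa\le1/\nu$ is symmetric.
For $1/\nu\le\kappa\le\nu$, take the feasible point $x=y=v_++v_-$ and
$(v_1,v_2)=(v_++v_-)(\kappa,1)/(1+\kappa)$. The latter lies on the segment
joining $(v_+,v_-)$ to $(v_-,v_+)$, and \eqref{neyman} holds.
\end{proof}

\end{document}
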